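\documentclass[12pt]{article}
\usepackage[width=170mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\title{Lifting Atomic Gradient Flows: A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Atomic Gradient Flows (AGFs) decrease a convex energy on a Banach space by moving finitely many weighted extremal points of the unit ball of the regularizer. Amend, Carioni and Zemas, who introduced them, proved that the empirical measure of an AGF is a curve of maximal slope for a lifted energy on the Wasserstein space. Their proof uses semi-discrete optimal transport and the $\lambda$-convexity of both energies.

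We give an elementary proof that needs neither. The slope of the particle energy is expressed through one inequality valid for all configurations, and this inequality is integrated against the product of the conditional measures of an optimal plan. The argument treats any number of particles at once, distinct or not, and works for a $C^1$ fidelity term and a forward operator that is only Lipschitz on the atoms.
\end{abstract}

\tableofcontents

\section{Introduction}

Optimization problems over measures are often solved by letting the weights and positions of finitely many particles follow a gradient flow. The analysis of this method by Chizat and Bach starts from the fact that the empirical measure of the particles is a Wasserstein gradient flow, cf.\ \cite[Proposition B.1]{CB}.

Amend, Carioni and Zemas \cite{ACZ} extended the method to problems of the form
\begin{equation}\label{eq:problem}
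\inf_{u\in\M}J(u)\,,\qquad J(u):=\F(Ku)+\RR(u)\,,
\end{equation}
on a dual Banach space $\M$. A particle is now a pair $(c,u)$, made of a weight $c$ and an \emph{atom} $u$ in the weak*-closure of the extremal points of $\{\RR\le1\}$. Restricting $J$ to $n$ particles gives an energy $J_n$, whose metric gradient flows are called \emph{Atomic Gradient Flows} (AGFs). Allowing an arbitrary probability distribution of particles gives the \emph{lifted} energy $\J$. The main result of \cite{ACZ}, Theorem 5.1 there, states that the empirical measure of a curve of maximal slope for $J_n$ is a curve of maximal slope for $\J$. The difficulty is that a perturbation in the Wasserstein space can split particles, so that $\J$ might be steeper than $J_n$. One has to show that the two slopes agree.

When the particles live in a linear space, such questions are handled by differential calculus. See \cite[Proposition 4.29]{B} for the relation between particle gradients and Wasserstein gradients, and \cite{FSS,S} for the asymptotic Lipschitz constant of smooth cylinder functions over Hilbert and Banach spaces. Slopes are also preserved when measures on $\R^d$ are represented by random variables on a nonatomic probability space \cite{FKS}, but there mass can split on both sides of the correspondence. For $n$ particles in a metric space of atoms, the only proof we know is that of \cite{ACZ}. It restricts a competing measure $\nu$ to small balls around the particles, normalizes the restrictions, and compares $\J(\nu)$ with the mean of $J_n$ under their product. The errors caused by restricting and normalizing are controlled with Kantorovich duality and Laguerre cells \cite[Subsections 5.1--5.3 and A.2]{ACZ}. Separately, both energies are shown to be $\lambda$-convex, so that their slopes are strong upper gradients \cite[Subsections 3.3 and 4.3]{ACZ}.

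Our goal is to remove most of these steps. From \cite{ACZ} we keep the reduction to an equality of slopes, the Taylor expansion of $\F$, and the idea of averaging over a product measure. We change the factors of the product: they are the conditional measures of an optimal plan, which reproduce both $\nu$ and the transport cost \emph{exactly}. They need not be concentrated near the particles, and we allow for this by adding a quadratic term to the inequality defining the slope, in the spirit of the Moreau--Yosida approximation \cite[Section 3.1]{AGS}. There is then no mass to correct. The $\lambda$-convexity is not needed either, since both energies are Lipschitz, and the slope of a Lipschitz function is a strong upper gradient by a classical argument, cf.\ \cite[Theorem 1.2.5]{AGS}.

In Section \ref{sec:setting} we fix the setting, and in Section \ref{sec:lifted} we linearize $\J$. Section \ref{sec:main} contains the main theorem and its proof. In Section \ref{sec:examples} we give an example not covered by \cite{ACZ}, and show that the normalization of the atoms used there cannot be omitted. No result of \cite{ACZ} is used in the proofs.

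\section{Setting and Preliminaries}\label{sec:setting}

Let $\M$ be the dual of a separable Banach space and $Y$ a Hilbert space. The data $K\colon\M\to Y$, $\F\colon Y\to\R$ and $\RR\colon\M\to[0,+\infty]$ of \eqref{eq:problem} satisfy the following assumptions, numbered as in \cite{ACZ}.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $K$ is linear and weak*-to-weak continuous.
\item $\F$ is convex, bounded below and twice Fr\'echet differentiable.
\item $\RR$ is convex, positively one-homogeneous and weak*-lower semicontinuous.
\item The sublevel sets of $\RR$ are weak*-compact.
\item $K$ is sequentially weak*-to-strong continuous on $\{\RR<+\infty\}$.
\end{enumerate}
Let $\tilde\B$ be the weak*-closure of the set of extremal points of $\{\RR\le1\}$. Fix a closed subset $\B\subset\tilde\B$ and a metric $d_\B$ inducing its weak*-topology, such that any two points of $\B$ are joined by a constant-speed geodesic $(u_t)_{t\in[0,1]}$. By (A4), the space $(\B,d_\B)$ is compact. The remaining assumptions concern $\B$.
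\begin{enumerate}[label=(A\arabic*),itemsep=0pt,start=6]
\item $\RR(\sum_j\alpha^ju^j)=\sum_j\alpha^j\RR(u^j)$ for all finite families of $\alpha^j\ge0$ and $u^j\in\B$.
\item The atoms are nonzero and normalized: $\RR(u)=1$ for all $u\in\B$.
\item There is $C>0$ such that $\|\frac{d^k}{dt^k}Ku_t\|_Y\le C\,d_\B^k(u_0,u_1)$ for $k=1,2$, all geodesics $(u_t)$ in $\B$ and all $t\in[0,1]$, the derivatives being taken weakly in $Y$.
\end{enumerate}

\begin{rem}\label{rem:A7}
In \cite{ACZ}, (A7) is written as $0\notin\B$. It is used in the form above, through the assertion made before \cite[(3.6)]{ACZ} that $\RR=1$ on $\tilde\B\setminus\{0\}$. This assertion holds for nonzero extremal points, but can fail for their weak*-limits, so we state the normalization explicitly. Without it the theorem is false, cf.\ Subsection \ref{subsec:normalization}.
\end{rem}

Fix $L>0$ and $n\ge1$. The space of particles $\Omega_L:=[0,L]\times\B$ and the space of configurations $\x=(x^1,\dots,x^n)\in\Omega_L^n$ carry the metrics given by
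\[
d_\Omega^2\big((c,u),(\tilde c,\tilde u)\big):=|c-\tilde c|^2+d_\B^2(u,\tilde u)\,,\qquad
d_n^2(\x,\z):=\frac1n\sum_{j=1}^nd_\Omega^2(x^j,z^j)\,.
\]
On the set $\PP(\Omega_L)$ of Borel probability measures we use the Wasserstein distance
\[
\W_2^2(\mu,\nu):=\min_\pi\int_{\Omega_L\times\Omega_L}d_\Omega^2(x,z)\,d\pi(x,z)\,,
\]
where $\pi$ ranges over the probability measures with marginals $\mu$ and $\nu$. Since $\Omega_L$ is compact, the minimum is attained and $(\PP(\Omega_L),\W_2)$ is a compact metric space, cf.\ \cite[Section 7.1]{AGS}. We need nothing else from optimal transport.

\begin{defin}[\textit{Particle energy and lifted energy}]
For $\x=((c^j,u^j))_{j=1}^n\in\Omega_L^n$ and $\nu\in\PP(\Omega_L)$, set
\[
J_n(\x):=J\Big(\frac1n\sum_{j=1}^n(c^j)^2u^j\Big)\,,\qquad
\J(\nu):=\F\Big(\int_{\Omega_L}c^2Ku\,d\nu(c,u)\Big)+\int_{\Omega_L}c^2\,d\nu(c,u)\,.
\]
The \emph{empirical measure} of $\x$ is $\mu_\x:=\frac1n\sum_{j=1}^n\delta_{x^j}$.
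\end{defin}

By (A6)--(A7), and by using the plan $\frac1n\sum_j\delta_{(x^j,z^j)}$, we have respectively
\begin{equation}\label{eq:embedding}
J_n(\x)=\J(\mu_\x)\qquad\text{and}\qquad\W_2(\mu_\x,\mu_\z)\le d_n(\x,\z)\,.
\end{equation}

We next recall the notions from \cite[Chapter 1]{AGS} that enter the theorem. Let $(X,d)$ be a complete metric space and $f\colon X\to\R$. For an absolutely continuous curve $\gamma\in AC([0,1];X)$, the metric derivative $|\gamma_t'|:=\lim_{h\to0}d(\gamma_{t+h},\gamma_t)/|h|$ exists for a.e.\ $t$.

\begin{defin}[\textit{Slope, upper gradients and curves of maximal slope}]
The \emph{local slope} of $f$ is
\[
|\partial f|(x):=\limsup_{z\to x}\frac{(f(x)-f(z))^+}{d(x,z)}\,,
\]
with the value $0$ at isolated points. It is a \emph{strong upper gradient} if, for every $\gamma\in AC([0,1];X)$, the function $|\partial f|\circ\gamma$ is Borel and
\begin{equation}\label{eq:sug}
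|f(\gamma_t)-f(\gamma_s)|\le\int_s^t|\partial f|(\gamma_r)\,|\gamma_r'|\,dr\qquad\forall\,0<s\le t<1\,.
\end{equation}
In that case, $\gamma\in AC([0,1];X)$ is a \emph{curve of maximal slope} for $f$ with respect to $|\partial f|$ if $f\circ\gamma$ agrees a.e.\ with a non-increasing function $\varphi$ such that
\[
\varphi'(t)\le-\tfrac12|\gamma_t'|^2-\tfrac12|\partial f|^2(\gamma_t)\qquad\text{for a.e. }t\,.
\]
\end{defin}

The following fact is classical. Its short proof is recalled in Appendix \ref{app}.

\begin{lem}\label{lem:sug}
If $f$ is Lipschitz, then $|\partial f|$ is a strong upper gradient for $f$.
\end{lem}

\section{The lifted energy}\label{sec:lifted}

Besides \eqref{eq:embedding}, the proof uses only the following two properties of $\J$.

\begin{lem}[\textit{Linearization}]\label{lem:lin}
The functional $\J$ is Lipschitz on $\PP(\Omega_L)$. Moreover, for every $\mu\in\PP(\Omega_L)$ there is a bounded continuous function $V\colon\Omega_L\to\R$ with $\int V\,d\mu=0$ and
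\begin{equation}\label{eq:lin}
\J(\mu)-\J(\nu)=\int_{\Omega_L}V\,d\nu+o\big(\W_2(\mu,\nu)\big)\qquad\text{as }\nu\to\mu\,.
\end{equation}
\end{lem}

\begin{proof}
Join $u_0,u_1\in\B$ by a geodesic and apply the mean value theorem to $t\mapsto(Ku_t,y)_Y$ for $\|y\|_Y\le1$. By (A8) with $k=1$, this gives
\begin{equation}\label{eq:KLip}
\|Ku_0-Ku_1\|_Y\le C\,d_\B(u_0,u_1)\,.
\end{equation}
Hence $\Phi(c,u):=(c^2Ku,c^2)\in Y\times\R$ is Lipschitz on $\Omega_L$, being a product of bounded Lipschitz maps. Set $m(\nu):=\int\Phi\,d\nu$ and $G(y,s):=\F(y)+s$, so that $\J=G\circ m$. If $\pi$ is an optimal plan between $\mu$ and $\nu$, then
\begin{equation}\label{eq:mLip}
\|m(\mu)-m(\nu)\|\le\int\|\Phi(x)-\Phi(z)\|\,d\pi(x,z)\le\operatorname{Lip}(\Phi)\,\W_2(\mu,\nu)\,.
\end{equation}
The function $G$ is $C^1$, hence Lipschitz on the compact convex set $m(\PP(\Omega_L))$. Thus $\J$ is Lipschitz. Finally, \eqref{eq:mLip} and the differentiability of $G$ at $m(\mu)$ give \eqref{eq:lin} with
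\[
V(z):=\big(\nabla G(m(\mu)),\,m(\mu)-\Phi(z)\big)_{Y\times\R}\,.\qedhere
\]
\end{proof}

\section{Relating the two gradient flows}\label{sec:main}

We can now state the lifting theorem, \cite[Theorem 5.1]{ACZ}.

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A8)}. Then $|\partial J_n|$ and $|\partial\J|$ are strong upper gradients for $J_n$ and $\J$. If $(\x_t)\in AC([0,1];\Omega_L^n)$, with $x_t^j=(c_t^j,u_t^j)$, is a curve of maximal slope for $J_n$ with respect to $|\partial J_n|$, then
\[
\mu_t:=\mu_{\x_t}=\frac1n\sum_{j=1}^n\delta_{(c_t^j,u_t^j)}
\]
is a curve of maximal slope for $\J$ with respect to $|\partial\J|$.
\end{thm}

As in \cite{ACZ}, we deduce it from the equality of the slopes, \cite[Theorem 5.2]{ACZ}, which we prove in Subsection \ref{subsec:slopes}.

\begin{thm}\label{thm:slopes}
Assume \textup{(A1)--(A8)}. Then $|\partial\J|(\mu_\x)=|\partial J_n|(\x)$ for every $\x\in\Omega_L^n$.
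\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:lin} and \eqref{eq:embedding}, both $\J$ and $J_n$ are Lipschitz, so their slopes are strong upper gradients by Lemma \ref{lem:sug}. Again by \eqref{eq:embedding}, the curve $(\mu_t)$ is absolutely continuous, $|\mu_t'|\le|\x_t'|$ for a.e.\ $t$, and $\J(\mu_t)=J_n(\x_t)$. By hypothesis, this last function agrees a.e.\ with a non-increasing $\varphi$ satisfying, for a.e.\ $t$,
\[
\varphi'(t)\le-\tfrac12|\x_t'|^2-\tfrac12|\partial J_n|^2(\x_t)\le-\tfrac12|\mu_t'|^2-\tfrac12|\partial\J|^2(\mu_t)\,,
\]
where the second inequality uses Theorem \ref{thm:slopes}.
\end{proof}

\subsection{Equality of the slopes}\label{subsec:slopes}

\begin{proof}[Proof of Theorem \ref{thm:slopes}]
Write $\mu:=\mu_\x$. The inequality $|\partial J_n|(\x)\le|\partial\J|(\mu)$ is immediate from \eqref{eq:embedding}. For the reverse one, fix a real number $a>|\partial J_n|(\x)$ and let $V$ be as in Lemma \ref{lem:lin}.

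\medskip
\emph{Step 1: An inequality for all configurations.} Taking $\nu=\mu_\z$ in \eqref{eq:lin} and using \eqref{eq:embedding}, we get
\[
\frac1n\sum_{j=1}^nV(z^j)=J_n(\x)-J_n(\z)+o\big(d_n(\x,\z)\big)\qquad\text{as }\z\to\x\,.
\]
By the choice of $a$, there is $\delta>0$ such that the left-hand side is at most $a\,d_n(\x,\z)$ whenever $d_n(\x,\z)\le\delta$. For all other $\z$ it is at most $\|V\|_\infty\le M\,d_n^2(\x,\z)$, where $M:=\|V\|_\infty/\delta^2$. Therefore
\begin{equation}\label{eq:global}
\frac1n\sum_{j=1}^nV(z^j)\le a\,d_n(\x,\z)+M\,d_n^2(\x,\z)\qquad\forall\,\z\in\Omega_L^n\,.
\end{equation}

\emph{Step 2: Averaging.} Let $\nu\in\PP(\Omega_L)$, let $\pi$ be an optimal plan from $\mu$ to $\nu$, and define probability measures on $\Omega_L$ and $\Omega_L^n$ by
\[
\nu_j(A):=\frac{\pi(\{x^j\}\times A)}{\mu(\{x^j\})}\,,\qquad\sigma:=\nu_1\otimes\dots\otimes\nu_n\,.
\]
Then $\pi=\frac1n\sum_j\delta_{x^j}\otimes\nu_j$, because a point occurring $k$ times among $x^1,\dots,x^n$ has $\mu$-mass $k/n$ and contributes $k$ equal terms to the sum. In particular $\nu=\frac1n\sum_j\nu_j$, and
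\[
\int_{\Omega_L^n}\frac1n\sum_{j=1}^nV(z^j)\,d\sigma(\z)=\int_{\Omega_L}V\,d\nu\,,\qquad
\int_{\Omega_L^n}d_n^2(\x,\z)\,d\sigma(\z)=\int d_\Omega^2\,d\pi=\W_2^2(\mu,\nu)\,.
\]
Integrating \eqref{eq:global} against $\sigma$ and using the Cauchy--Schwarz inequality, we obtain
\[
\int_{\Omega_L}V\,d\nu\le a\,\W_2(\mu,\nu)+M\,\W_2^2(\mu,\nu)\,.
\]
Since $M$ does not depend on $\nu$, \eqref{eq:lin} gives $|\partial\J|(\mu)\le a$. Letting $a\downarrow|\partial J_n|(\x)$ concludes the proof.
\end{proof}

\begin{rem}\label{rem:more}
The argument gives slightly more than was stated.

\medskip
(i) We only used the compactness of $\B$, (A6)--(A7), the fact that $\F$ is $C^1$, and the Lipschitz bound \eqref{eq:KLip}. Both theorems therefore hold under these hypotheses alone, without convexity of $\F$ or geodesics in $\B$. It is remarked after (A8) in \cite{ACZ} that \eqref{eq:KLip} can replace (A8) if one passes to weak upper gradients. By Lemma \ref{lem:sug}, one can keep the strong ones.

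\medskip
(ii) The converse of Theorem \ref{thm:main} holds for $(\x_t)\in AC([0,1];\Omega_L^n)$. Indeed, if $\z$ is close enough to $\x$, then for every $j$ the point $x^j$ is nearest to $z^j$ in the finite set $\operatorname{spt}\mu_\x$. Every plan between $\mu_\x$ and $\mu_\z$ then costs at least $d_n^2(\x,\z)$, so that $\W_2(\mu_\x,\mu_\z)=d_n(\x,\z)$. Hence $|\mu_t'|=|\x_t'|$ for a.e.\ $t$, and the two maximal slope inequalities coincide.
\end{rem}

\section{Examples}\label{sec:examples}

We close with two examples on the role of the assumptions. They are not needed for the proof.

\subsection{Total variation regularization with Lipschitz features}

Let $X\subset\R^d$ be compact, let $\M$ be the space of finite signed measures on $X$, and let $\RR:=\|\cdot\|_{TV}$. Take $\B:=\{\delta_x:x\in X\}$ with $d_\B(\delta_x,\delta_y):=|x-y|$, and $Ku:=\int_X\phi\,du$ for a Lipschitz map $\phi\colon X\to Y$. Then (A6), (A7) and \eqref{eq:KLip} hold. By Remark \ref{rem:more}(i), both theorems apply for every $\F\in C^1(Y)$. This includes the feature $\phi(x)=\max\{x,0\}$ on $X=[-1,1]$, for which (A8) fails.

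\subsection{Necessity of the normalization}\label{subsec:normalization}

Let $\M:=\ell^2$, $\RR:=\|\cdot\|_{\ell^2}$, $K:=0$, $\F:=0$ and $n:=1$. The extremal points form the unit sphere, so $\tilde\B$ is the closed unit ball. Take $\B:=\{u\}$ with $\|u\|_{\ell^2}=\frac12$. Then $0\notin\B$, and all the assumptions hold except $\RR(u)=1$. We have $J_1(c,u)=c^2/2$, and $c_t:=Le^{-t}$ defines a curve of maximal slope for $J_1$. For $\mu_t=\delta_{(c_t,u)}$, however, $\J(\mu_t)=c_t^2$, $|\mu_t'|=c_t$ and $|\partial\J|(\mu_t)\ge2c_t$. Thus
\[
\frac{d}{dt}\J(\mu_t)=-2c_t^2>-\tfrac52c_t^2\ge-\tfrac12|\mu_t'|^2-\tfrac12|\partial\J|^2(\mu_t)\,,
\]
and $(\mu_t)$ is not a curve of maximal slope for $\J$. This justifies the reading of (A7) in Remark \ref{rem:A7}.

\appendix
\section{Appendix: Proof of Lemma \ref{lem:sug}}\label{app}

For $k\in\mathbb{N}$ and $z\in X$, let $q_{k,z}(x):=(f(x)-f(z))^+/d(x,z)$ on the open set $\{x:0<d(x,z)<1/k\}$, and $q_{k,z}(x):=0$ elsewhere. Each $q_{k,z}$ is lower semicontinuous, and hence so is $\sup_zq_{k,z}$. Therefore $|\partial f|=\inf_k\sup_zq_{k,z}$ is Borel. It is also bounded by $\operatorname{Lip}(f)$.

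Let $\gamma\in AC([0,1];X)$. Since $f$ is Lipschitz, $f\circ\gamma$ is absolutely continuous. Consider $t\in(0,1)$ at which $|\gamma_t'|$ and $(f\circ\gamma)'(t)$ exist. If $(f\circ\gamma)'(t)\ne0$, let $h\to0$ with the sign opposite to that of $(f\circ\gamma)'(t)$. For small such $h$ we have $f(\gamma_{t+h})<f(\gamma_t)$, so that $\gamma_{t+h}\ne\gamma_t$ and
\[
|(f\circ\gamma)'(t)|=\lim_{h}\frac{f(\gamma_t)-f(\gamma_{t+h})}{d(\gamma_t,\gamma_{t+h})}\cdot\frac{d(\gamma_t,\gamma_{t+h})}{|h|}\le|\partial f|(\gamma_t)\,|\gamma_t'|\,.
\]
The resulting bound is trivial if $(f\circ\gamma)'(t)=0$. It thus holds for a.e.\ $t$, and integrating it gives \eqref{eq:sug}. \qed

\end{document}
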